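# The size of linear programs for constrained continuous-time Markov decision processes on the finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** A constrained continuous-time Markov decision process on a horizon $T$ can be rewritten as a linear program over occupation measures that carry a time variable. This paper determines how far that program can be compressed. We consider finite homogeneous models with $n$ state-action pairs and jump rates at most one. We ask for a reward-independent program that describes the expected occupation times within $\varepsilon$ in the $\ell^1$ norm. For every $\nu>0$, every $\varepsilon\ge 1/T$ and all sufficiently large $R=T/\varepsilon$, we show that: (a) some model with $n$ polylogarithmic in $R$ requires $R^{1/2-\nu}$ linear inequalities, whatever auxiliary variables are used; (b) some model with $n\le R^\nu$ requires semidefinite programs of size $R^{1/8-\nu}$; and (c) every model admits an explicit linear program with $O(n^2\sqrt R\,\log^3(nT))$ inequalities. Thus the exponent $1/2$ is optimal for linear programs.

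**Keywords.** Continuous-time Markov decision process, finite horizon, occupation measure, extension complexity, semiconvexity.

**Mathematics Subject Classification.** 90C40, 60J27, 90C05

## 1 Introduction

This paper concerns the size of the static optimization problems to which a constrained continuous-time Markov decision process (CTMDP) on a finite horizon can be reduced.

For the discounted criterion, the occupation measures are the solutions of one balance equation; see [11, 18]. If there are $n$ state-action pairs, this gives an exact linear program with $n$ inequalities, which serves for all rewards and costs. Guo, Huang and Zhang [10] carried the method over to the finite horizon. Their occupation measure has time as an additional coordinate, so their program is infinite-dimensional even for a finite model. They remark that it is necessarily more detailed than its discounted counterpart. For homogeneous data, however, every criterion depends only on the $n$ expected times spent in the state-action pairs. One may therefore ask how much of the additional detail is really needed.

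We know of no earlier lower bound for this question. In discrete time, finite horizon problems with the horizon written in binary are EXPTIME-complete [1], but this gives no unconditional bound on the size of a linear program. Unconditional bounds are known for combinatorial polytopes [3, 4, 7, 16, 21] and for specially constructed polytopes of low dimension [14]. On the positive side, the higher order discretizations in [6] use a number of intervals at least linear in the horizon, and relaxations by moments of occupation measures were developed in [12, 15].

More precisely, we treat finite homogeneous models with jump rates at most one. A program may use arbitrary auxiliary variables and arbitrary real coefficients. As in [10], its feasible set must not depend on the rewards and costs. The program has to describe the expected occupation times within $\varepsilon$.

There are two main contributions. First, for $\varepsilon\ge1/T$ and large $T/\varepsilon$, we construct models of polylogarithmic size that need $(T/\varepsilon)^{1/2-\nu}$ inequalities, for any fixed $\nu>0$. Somewhat larger models need semidefinite programs of size $(T/\varepsilon)^{1/8-\nu}$; see Theorem 4.2. The matrix rank bounds that we use are essentially known. The new step is to realize the hard matrices in a homogeneous model, with the optimal dependence on $T/\varepsilon$ (Theorem 4.1).

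Second, we match the exponent $1/2$ by testing the balance equation of [10] against piecewise polynomials on a suitable grid; see Theorem 5.1. The proof rests on a semiconvexity estimate for the value function that does not involve the rates (Lemma 5.1). Consequently, for small models the worst-case size is about $\sqrt T$ at accuracy $1$, and about $T$ at accuracy $1/T$.

Section 2 states the problem, and Section 3 collects the facts that we borrow. The lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 concludes.

## 2 Optimal control problem and its relaxations

Below, $\|\cdot\|$ is the maximum norm and $\langle\cdot,\cdot\rangle$ is the usual scalar product. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

A *model* is a collection
$$\mathbb M=\{S,\ A(x)\ (x\in S),\ q(\cdot|x,a),\ \gamma,\ T\}$$
with the following elements:

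(a) a finite state space $S$ and finite nonempty action sets $A(x)$, for which we put $K=\{(x,a):a\in A(x)\}$ and $n=|K|$;

(b) conservative, time-independent transition rates with $-q(x|x,a)\le1$;

(c) an initial distribution $\gamma$ and a horizon $T\ge1$.

The bound on the rates only fixes the unit of time. For a function $g$ on $S$, let $Qg(x,a)=\sum_{x'}q(x'|x,a)g(x')$. Functions on $S$ are also regarded as functions on $K$.

Let $\Pi$ be the class of all history-dependent randomized policies [10, Definition 2.1]. The occupation measure of $\pi\in\Pi$ has the form $\eta^\pi_t(x,a)\,dt$. By [10, Lemma 3.1], the law $p^\pi_t(x)=\sum_a\eta_t^\pi(x,a)$ of the state satisfies
$$p^\pi_t(x')=\gamma(x')+\int_0^t\sum_{(x,a)\in K}\eta^\pi_s(x,a)\,q(x'|x,a)\,ds. \tag{2.1}$$
Define the expected occupation times and their range by
$$y^\pi=\int_0^T\eta^\pi_t\,dt\in\mathbb R^K,\qquad \mathcal Y=\{y^\pi:\pi\in\Pi\}.$$
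The set $\mathcal Y$ is the space of performance vectors for indicator rewards, so it is convex and compact [10, Theorem 5.2(a)].

By (2.1), a reward rate $r$ on $K$ and a terminal reward $g$ on $S$ have the expected total value $\langle\gamma,g\rangle+\langle r+Qg,y^\pi\rangle$. The problem of [10] with homogeneous data therefore takes the form
$$\text{maximize }\langle r_0,y\rangle\quad\text{over } y\in\mathcal Y\text{ with }\langle r_k,y\rangle\le d_k,\quad k=1,\dots,N. \tag{2.2}$$

**Definition 2.1.** A set $P\subseteq\mathbb R^K$ is an *$\varepsilon$-relaxation* of $\mathbb M$ if $\mathcal Y\subseteq P$ and
$$\sup_{y\in P}\langle r,y\rangle\le\max_{y\in\mathcal Y}\langle r,y\rangle+\varepsilon\qquad\text{whenever }\|r\|\le1. \tag{2.3}$$
It is *linear of size $s$* if it is an affine image of a polyhedron given by $s$ inequalities and any number of equations. It is *semidefinite of size $s$* if it is an affine image of an affine section of the cone of positive semidefinite $s\times s$ matrices. The least possible sizes are denoted by $\mathrm{lp}_\varepsilon(\mathbb M)$ and $\mathrm{sdp}_\varepsilon(\mathbb M)$.

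**Remark 2.1.** By separation, (2.3) says that every point of $P$ is within $\ell^1$ distance $\varepsilon$ of $\mathcal Y$. Suppose that $\|r_k\|\le 1$ for all $k$, and replace $\mathcal Y$ by $P$ in (2.2). The value does not decrease, and every feasible point is matched within $\varepsilon$ in all $N+1$ criteria by some policy. On the other hand, (2.3) involves only unconstrained problems, so our lower bounds hold already for $N=0$.

## 3 Preliminaries

We first recall a classical theorem.

**Lemma 3.1.** For each $r\in\mathbb R^K$, the equation
$$v'(t,x)=\max_{a\in A(x)}\big[r(x,a)+Qv(t)(x,a)\big],\qquad v(0)=0, \tag{3.1}$$
has a unique continuously differentiable solution on $[0,T]$. There are finitely many switching points such that, between consecutive ones, a single decision rule attains all the maxima. Moreover, $\max_{y\in\mathcal Y}\langle r,y\rangle=\langle\gamma,v(T)\rangle$, and a deterministic Markov policy attains this maximum.

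*Proof.* See Miller [17], and [10, Lemma 5.1] for optimality in the whole class $\Pi$. □

For a nonnegative matrix $M$, let $\operatorname{rk}_+M$ be the least number of nonnegative rank one matrices with sum $M$. Let $\operatorname{rk}_{\rm psd}M$ be the least $s$ such that $M(\alpha,b)=\operatorname{tr}(X_\alpha Y_b)$ for some positive semidefinite $s\times s$ matrices $X_\alpha,Y_b$. Both ranks are unchanged by positive rescaling of rows. Both grow by at most one when a nonnegative rank one matrix is added.

The next lemma is the easy half of the factorization theorems of [7, 8, 19].

**Lemma 3.2.** Let $y^\alpha$ be points of $P$, and let $\ell_b$ be affine functions that are nonnegative on $P$. If $P$ is linear (resp., semidefinite) of size $s$, then the matrix $(\ell_b(y^\alpha))$ has $\operatorname{rk}_+\le s+1$ (resp., $\operatorname{rk}_{\rm psd}\le s+1$).

*Proof.* In the linear case, Farkas' lemma expresses $\ell_b$ on the polyhedron as a nonnegative combination of $1$ and the $s$ slacks. In the semidefinite case, pass to the smallest face of the cone that contains the section. Slater's condition then holds, and duality expresses $\ell_b$ on the section as $c_b+\operatorname{tr}(XY_b)$, with $c_b\ge0$ and $Y_b$ positive semidefinite. In both cases, evaluate at preimages of the points $y^\alpha$. □

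Let $m,B\ge2$ be integers and $\mathbb D=\{0,\dots,B-1\}$. A *table* is an array $b=(b_{i,\delta})$ of bits, indexed by $1\le i\le m$ and $\delta\in\mathbb D$. For $f:\{0,1\}^m\to[0,\infty)$, define the matrix
$$M_{f,B}(\alpha,b)=f(b_{1,\alpha_1},\dots,b_{m,\alpha_m}),$$
whose rows are indexed by $\alpha\in\mathbb D^m$ and whose columns are indexed by the tables.

The following lemma is a version of the known bounds for lopsided unique disjointness. Its proof is the entropy argument of [4] and [16, Section 7]. We include it because we need the dependence on $m$.

**Lemma 3.3.** If $f(x)=(1-\sum_ix_i)^2+\frac1{2m}$, then
$$\operatorname{rk}_+M_{f,B}\ge\Big(\frac{cB}{m^3\log B}\Big)^m.$$

*Proof.* Let the entries of $b$ be independent and equal to $1$ with probability $1/m$. Put $s=\operatorname{rk}_+M_{f,B}\le B^m$, and write
$$M_{f,B}(\alpha,\cdot)=\sum_{k=1}^s\lambda_k(\alpha)g_k,\qquad \lambda_k\ge0,\quad g_k\ge0,\quad \mathbb Eg_k=1.$$
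Taking expectations gives $\sum_k\lambda_k(\alpha)=1-\frac1{2m}\le1$.

Identify $\alpha$ with the set of positions $\{(i,\alpha_i)\}$. For a set $J$ of positions, let $g^J$ be the conditional expectation of $g$ given the entries in $J$. Regard $g^\alpha$ as a function on $\{0,1\}^m$, and put
$$\Psi_\alpha(g)=g^\alpha(0)-\sum_{i=1}^m g^\alpha(\mathbf e_i),$$
where the $\mathbf e_i$ are the unit vectors. Each of these $m+1$ points has probability at least $1/(3m)$, so $|\Psi_\alpha(g)|\le3m\,\mathbb E|g|$. Also $\Psi_\alpha(M_{f,B}(\alpha,\cdot))\ge1/2$.

Call $k$ *heavy* if $\max g_k>H:=24m^3B^m$, and *light* otherwise. Since $f\le m^2$, a heavy $k$ has $\lambda_k(\alpha)\le m^2/H$. The heavy terms thus contribute at most $1/8$ to $\Psi_\alpha(M_{f,B}(\alpha,\cdot))$.

For a light $k$, the quantity $\mathbb E[g_k^J\log g_k^J]$ lies in $[0,\log H]$. Start with $J=\emptyset$, and add a set $\alpha$ to $J$ whenever this raises the quantity by more than $1/(1152m^2)$. The process stops at a set $J_k$ after at most $1152m^2\log H$ steps. Each step adds at most one position for each $i$, so $J_k$ contains at most $(1152m^2\log H)^m$ of the sets $\alpha$.

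The increment just considered is the relative entropy of $g_k^{J\cup\alpha}$ with respect to $g_k^J$. Pinsker's inequality therefore gives
$$\mathbb E\big|g_k^{J_k\cup\alpha}-g_k^{J_k}\big|\le\frac1{24m}\qquad\text{for all }\alpha.$$
If $\alpha\not\subseteq J_k$, the nonnegative function $(g_k^{J_k})^\alpha$ does not depend on one of its arguments, so $\Psi_\alpha(g_k^{J_k})\le0$. Hence $\Psi_\alpha(g_k)=\Psi_\alpha(g_k^{J_k\cup\alpha})\le1/8$.

If some $\alpha$ were contained in no $J_k$, we would get $1/2\le1/8+1/8$. So $s\,(1152m^2\log H)^m\ge B^m$. Since $\log H\le Cm\log B$, the lemma follows. □

**Lemma 3.4.** Let $m\ge3$ be odd and $f(x)=(\frac m2-\sum_ix_i)^2-\frac14$. There are $\beta_m\in(0,1]$ and $c_m>0$ such that
$$\operatorname{rk}_{\rm psd}M_{f+\beta_m,B}\ge c_m(B/\log B)^{(m-1)/4}\qquad\text{for all }B\ge2m.$$

*Proof.* Let $\deg_{\rm sos}g$ be the least $d$ such that $g$ is a sum of squares of polynomials of degree at most $d/2$ on $\{0,1\}^m$. Grigoriev [9] proved that $\deg_{\rm sos}f\ge m+1$; see [16, Theorem 1.12]. The sums of squares of a given degree form a closed cone, so $\deg_{\rm sos}(f+\beta_m)\ge m+1$ for some small $\beta_m>0$.

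By [16, Theorem 1.8], if $g\ge0$, $\deg_{\rm sos}g=d+2$ and $B\ge2m$, then the matrix $(g(x_I))$ has psd rank at least $c_g(B/\log B)^{d/4}$. Here $I$ ranges over the $m$-subsets of $\mathbb D$, $x$ ranges over $\{0,1\}^{\mathbb D}$, and $c_g>0$ depends only on $g$. This matrix is the submatrix of $M_{g,B}$ in which $\alpha$ is increasing and $b_{i,\cdot}=x$ for all $i$. □

## 4 Lower bounds

In the model constructed below, the controller chooses when to start and thereby selects a number with $m$ digits in base $B$. It is then asked for two of these digits, at random positions. A ladder of $m$ levels penalizes false answers. The state never stores more than two of the digits, but the clock forces all the answers to be consistent.

The ladder is governed by the following lemma. It is a probabilistic form of the folding construction of Ben-Tal and Nemirovski [2], and of the sawtooth expansion of $x^2$ used by Yarotsky [20].

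Let $\psi(x)=\operatorname{dist}(Bx,2\mathbb Z)$. For $X\in\mathbb R$, put $X_0=X$ and $X_l=\psi(X_{l-1})$. Define $\alpha(X)\in\mathbb D^m$ by $\alpha_l(X)=\lfloor BX_{l-1}\rfloor$ if this number lies in $\mathbb D$, and $\alpha_l(X)=0$ otherwise.

**Lemma 4.1.** Let $\chi_0,\dots,\chi_m\in\{0,1\}$ and $k_1,\dots,k_m\in\{0,\dots,B\}$ be random variables with $k_l\equiv\chi_l\pmod 2$. Suppose that the means $\theta_l=\mathbb E\chi_l$ satisfy $\theta_m=1/2$ and $\theta_{l-1}=\mathbb Ek_l/B$. For $X\in\mathbb R$, put
$$\Gamma=X^2-2\theta_0X+\tfrac14B^{-2m}+\sum_{l=1}^mB^{-2l}\,\mathbb E(k_l^2-\chi_l).$$

(a) We have $\Gamma=(X-\theta_0)^2+\sum_{l=1}^mB^{-2l}(\operatorname{Var}k_l-\operatorname{Var}\chi_l)\ge0$.

(b) Suppose that $\Gamma<B^{-2m}/(16(m+1))$. If $k_l\in\{\delta,\delta+1\}$ almost surely for some $l$ and some $\delta\in\mathbb D$, then $\delta=\alpha_l(X)$.

*Proof.* (a) Substitute $\mathbb Ek_l^2=\operatorname{Var}k_l+B^2\theta_{l-1}^2$ and $\mathbb E\chi_l=\operatorname{Var}\chi_l+\theta_l^2$. The squares telescope, which gives the identity.

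Since $\chi_l=\operatorname{dist}(k_l,2\mathbb Z)$, we have $|\chi_l-\psi(\theta_{l-1})|\le|k_l-\mathbb Ek_l|$. Squaring and taking expectations yields
$$\operatorname{Var}k_l-\operatorname{Var}\chi_l\ge(\theta_l-\psi(\theta_{l-1}))^2\ge0. \tag{4.1}$$

(b) The map $\psi$ is $B$-Lipschitz. By induction, (4.1) and the Cauchy–Schwarz inequality, for $0\le j\le m$,
$$B^{-j}|\theta_j-X_j|\le|\theta_0-X|+\sum_{i=1}^jB^{-i}|\theta_i-\psi(\theta_{i-1})|\le\sqrt{(m+1)\Gamma}<\tfrac14B^{-m}. \tag{4.2}$$
In particular, $X_m$ is at distance more than $1/4$ from $\{0,1\}$.

Every iterate of $\psi$ maps the multiples of $1/B$ into $\{0,1\}$. Hence $X_{l-1}$ is at distance more than $B^{l-1-m}/4$ from all these multiples. By (4.2), it is closer than this to $\theta_{l-1}$, which lies in $[\delta/B,(\delta+1)/B]$. So $X_{l-1}$ is an interior point of that interval. □

We now define the model $\mathbb M(m,B,T)$ for $T\ge3$. A *label* is a tuple $\lambda=(i,j,\delta_i,\delta_j)$ with $1\le i<j\le m$ and $\delta_i,\delta_j\in\mathbb D$.

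The following *terminal states* have one action each:

* an absorbing state $\partial$;
* for each label $\lambda$, a state $z_\lambda$, which jumps to $\partial$ at rate $1/T$;
* for $k=1,2,3$ and each sign, a state $z_k^\pm$, which jumps to $z^\pm_{k-1}$ at rate $k/T$, where $z_0^\pm=\partial$.

Put
$$u(t)=1-e^{-(T-t)^+/T},\qquad X(t)=4u(t)-1.$$
A process entering $z_k^\pm$ at time $t$ is absorbed by time $T$ with probability $u(t)^k$. It therefore spends an expected time $Tu(t)^k$ in $z_1^\pm$ before time $T$. Likewise, a process entering $z_\lambda$ at time $t$ spends an expected time $Tu(t)$ there before time $T$.

Let $p(X)=p_0+p_1X+p_2X^2$ with $|p_0|+|p_1|+|p_2|\le4$. Then
$$\frac{u\,p(4u-1)}{100}=\sum_{k=1}^3a_ku^k\qquad\text{with }\sum_k|a_k|\le1.$$
The *lottery $p$* is the distribution with mass $|a_k|$ at $z_k^{\operatorname{sign}a_k}$ and the remaining mass at $\partial$. Suppose that the reward rate is $\pm1$ at $z_1^\pm$ and zero at $z_2^\pm$, $z_3^\pm$ and $\partial$. Entering at time $t$ a state drawn from this lottery then has the expected reward
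$$\frac{T}{100}\,u(t)\,p(X(t)). \tag{4.3}$$

The other states are listed next. Every action in them, except *wait*, has total jump rate one, so we only specify where the jump leads.

(i) The process starts in a state $o$ with two actions. The action *wait* has rate zero. The action *go* leads to a uniformly chosen state $(i,j)$, where $1\le i<j\le m$. These states form level $m+1$.

(ii) In $(i,j)$, the actions are the labels $\lambda=(i,j,\delta_i,\delta_j)$. With probability $1/(m+2)$, the process *exits* with destination $z_\lambda$. Otherwise it moves to $(\lambda,m,\chi)$, where $\chi$ is a fair bit.

(iii) In a state $(\lambda,l,\chi)$ of level $l\in\{1,\dots,m\}$, the actions are the numbers $k\in\{0,\dots,B\}$ with $k\equiv\chi\pmod2$. If $l\in\{i,j\}$, we also require $k\in\{\delta_l,\delta_l+1\}$. With probability $1/(l+1)$, the process exits with a destination drawn from the constant lottery $-B^{-2l}(k^2-\chi)$. Otherwise it moves to $(\lambda,l-1,\chi')$, where the bit $\chi'$ equals $1$ with probability $k/B$.

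(iv) From a state $(\lambda,0,\chi)$ of level $0$, the process exits with a destination drawn from the lottery $2\chi X-X^2-\frac14B^{-2m}$.

(v) An exit from level $l$ with destination $z$ is a jump to a delay state $[z,l]$. For $l\ge1$ this state leads to $[z,l-1]$, and $[z,0]=z$.

Counting gives $n\le3m^3B^3$. Two features will be used. The exit level is uniformly distributed on $\{0,\dots,m+1\}$, whatever actions are taken. Also, by (v), the terminal states are always reached exactly $m+2$ jumps after level $m+1$ is entered.

For $F\ge1$, call $f:\{0,1\}^m\to[0,\infty)$ *$F$-quadratic* if
$$f(x)=\binom m2^{-1}\sum_{i<j}f_{ij}(x_i,x_j)\qquad\text{with }|f_{ij}|\le F.$$
Every polynomial of degree at most two that is nonnegative on $\{0,1\}^m$ is $F$-quadratic for some $F$.

**Theorem 4.1.** Let $f$ be $F$-quadratic and $0<\beta\le1$. Suppose that
$$\varepsilon\ge\frac1T,\qquad\frac T\varepsilon\ge\frac{2\cdot10^5\,m^3F}{\beta}\,B^{2m}. \tag{4.4}$$
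Then the model $\mathbb M=\mathbb M(m,B,T)$ satisfies
$$\mathrm{lp}_\varepsilon(\mathbb M)\ge\operatorname{rk}_+M_{f+\beta,B}-2,\qquad \mathrm{sdp}_\varepsilon(\mathbb M)\ge\operatorname{rk}_{\rm psd}M_{f+\beta,B}-2.$$

*Proof.* Since $T^2\ge T/\varepsilon$, (4.4) implies $T\ge8(m+3)$. Put
$$\kappa=\frac{B^{-2m}}{32(m+1)F}.$$
For a table $b$, let the reward rate $r_b$ equal $\pm1$ at $z_1^\pm$, equal $-\kappa f_{ij}(b_{i,\delta_i},b_{j,\delta_j})/100$ at $z_{(i,j,\delta_i,\delta_j)}$, and vanish elsewhere. Then $\|r_b\|\le1$.

*Step 1: the reward of a deterministic Markov policy.* Under such a policy $\pi$, the process can be generated as follows. First draw the time of leaving $o$ and $m+2$ further independent holding times, each exponential with mean one. Then draw the successive states, using at each jump the action that $\pi$ prescribes at that moment. This is legitimate because the total rates in (ii)–(v) do not depend on the state or the action. Let $\tau$ be the time at which the terminal states are reached. If the process never leaves $o$, put $\tau=\infty$; the reward and $u(\tau)$ are then zero.

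The pair $(i,j)$ is uniform and independent of all these times. Condition on the times and on $(i,j)$. The label $(i,j,\delta_i,\delta_j)$ is then determined. Let $\chi_l$ and $k_l$ be distributed as the bit and the action at level $l$, given that the process has not exited at a higher level. The exit probabilities do not depend on the bits or the actions, so these variables satisfy the hypotheses of Lemma 4.1. Let $\Gamma_{ij}$ be the corresponding value of $\Gamma$ at $X=X(\tau)$.

Summing over the $m+2$ equally likely exit levels and using (4.3), we obtain
$$\langle r_b,y^\pi\rangle=-\frac{T}{100(m+2)}\,\mathbb E\Big[u(\tau)\binom m2^{-1}\sum_{i<j}\big(\kappa f_{ij}(b_{i,\delta_i},b_{j,\delta_j})+\Gamma_{ij}\big)\Big]. \tag{4.5}$$
Here the expectation is over the times, and the digits in each summand are those declared for that pair.

*Step 2: no policy has a positive reward.* If $\Gamma_{ij}<2\kappa F$, then Lemma 4.1(b) shows that $\delta_i=\alpha_i(X(\tau))$ and $\delta_j=\alpha_j(X(\tau))$. Otherwise $\Gamma_{ij}$ is at least the oscillation of $\kappa f_{ij}$. In either case,
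$$\kappa f_{ij}(b_{i,\delta_i},b_{j,\delta_j})+\Gamma_{ij}\ \ge\ \kappa f_{ij}\big(b_{i,\alpha_i(X(\tau))},\,b_{j,\alpha_j(X(\tau))}\big).$$
The right side averages over the pairs to $\kappa M_{f,B}(\alpha(X(\tau)),b)\ge0$. By (4.5) and Lemma 3.1,
$$\max_{y\in\mathcal Y}\langle r_b,y\rangle\le0. \tag{4.6}$$

*Step 3: truthful policies.* Fix $\alpha\in\mathbb D^m$. The policy $\pi_\alpha$ chooses the label $(i,j,\alpha_i,\alpha_j)$ in $(i,j)$. At level $l$, it uses whichever of $\alpha_l$ and $\alpha_l+1$ has the required parity. It is arbitrary in the states that it never reaches.

Under this rule $\operatorname{Var}k_l=\operatorname{Var}\chi_l$, and $\theta_0\in[0,1]$ depends only on $\alpha$. Since $u(0)>1/2$ and $u(T)=0$, there is $t_\alpha\in[0,T]$ with $X(t_\alpha)=\theta_0$. In the state $o$, let $\pi_\alpha$ wait until $t_\alpha$ and then go.

The difference $\tau-t_\alpha$ is a sum of $m+3$ independent exponential variables with mean one. The function $u$ is $(1/T)$-Lipschitz, and $u(t_\alpha)\ge1/4$. Together with Lemma 4.1(a), this gives
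$$\mathbb Eu(\tau)\ge\frac14-\frac{m+3}T\ge\frac18,\qquad \mathbb E\Gamma_{ij}=\mathbb E\big(X(\tau)-X(t_\alpha)\big)^2\le\frac{16(m+3)(m+4)}{T^2}.$$
Thus (4.5) becomes
$$-\langle r_b,y^{\pi_\alpha}\rangle=A_\alpha M_{f,B}(\alpha,b)+E_\alpha,$$
where $A_\alpha$ and $E_\alpha$ do not depend on $b$, and
$$A_\alpha\ge\frac{T\kappa}{800(m+2)},\qquad0\le E_\alpha\le\frac mT\le m\varepsilon.$$

*Step 4: factorization.* Let $P$ be an $\varepsilon$-relaxation. By (4.6), the function $\ell_b(y)=\varepsilon-\langle r_b,y\rangle$ is nonnegative on $P$. By Step 3,
$$\ell_b(y^{\pi_\alpha})=A_\alpha\big(M_{f,B}(\alpha,b)+\beta_\alpha\big),$$
where, by (4.4),
$$\beta_\alpha=\frac{\varepsilon+E_\alpha}{A_\alpha}\le25600\,(m+1)^2(m+2)FB^{2m}\frac\varepsilon T\le\beta.$$
Divide row $\alpha$ by $A_\alpha$, and add the nonnegative matrix with entries $\beta-\beta_\alpha$, which has rank at most one. The result is $M_{f+\beta,B}$, so Lemma 3.2 completes the proof. □

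We can now prove the main lower bounds.

**Theorem 4.2.** For each $\nu>0$ there is a constant $C_\nu$ such that the following assertions hold whenever $\varepsilon\ge1/T$ and $R:=T/\varepsilon\ge C_\nu$.

(a) Some model with horizon $T$ and $n\le(\log R)^{C_\nu}$ satisfies $\mathrm{lp}_\varepsilon\ge R^{1/2-\nu}$.

(b) Some model with horizon $T$ and $n\le R^\nu$ satisfies both
$$\mathrm{lp}_\varepsilon\ge\frac{\sqrt R}{(\log R)^{C_\nu}}\qquad\text{and}\qquad\mathrm{sdp}_\varepsilon\ge R^{1/8-\nu}.$$

*Proof.* The function $(1-\sum_ix_i)^2$ is $m^2$-quadratic, with
$$f_{ij}=1-\tfrac m2(x_i+x_j)+m(m-1)x_ix_j.$$
Theorem 4.1 with $\beta=1/(2m)$ and Lemma 3.3 give
$$\mathrm{lp}_\varepsilon(\mathbb M(m,B,T))\ge\Big(\frac{cB}{m^3\log B}\Big)^m-2\qquad\text{if }R\ge4\cdot10^5m^6B^{2m}. \tag{4.7}$$

(a) Fix an integer $k>3+2/\nu$. Put $B=m^k$, and take the largest $m$ allowed by (4.7). As $R\to\infty$,
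$$\log R=(2k+o(1))\,m\log m,\qquad\log\mathrm{lp}_\varepsilon\ge(k-3+o(1))\,m\log m.$$
Since $(k-3)/(2k)>1/2-\nu$, the bound follows. Also $n\le3m^{3k+3}\le(\log R)^{3k+4}$ for large $R$.

(b) Fix an odd $m>2+2/\nu$. Take the largest $B$ that satisfies the condition in (4.7) and also satisfies (4.4) for the function $f$ and the number $\beta_m$ of Lemma 3.4. Then $B$ is of order $R^{1/(2m)}$, and $n\le3m^3B^3\le R^\nu$ for large $R$. The first bound follows from (4.7). The second follows from Theorem 4.1 and Lemma 3.4, because $(m-1)/(8m)>1/8-\nu$. □

## 5 Existence of small relaxations

This section shows that the exponent $1/2$ cannot be raised. We first prove that the optimal value is semiconvex in the horizon, with a constant that depends only on the number of states.

**Lemma 5.1.** Let $\|r\|\le1$, and let $v$ solve (3.1). Then $\|v'(t)\|\le1$, and outside the switching points
$$v''(t,x)\ge-\frac{24|S|}t.$$
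Consequently,
$$\int_0^Tt\,\|v''(t)\|\,dt\le50|S|^2T. \tag{5.1}$$

*Proof.* Between switching points, both $v'$ and $v''$ solve $g'=Q_fg$, where $Q_f$ is the generator of the decision rule in force. The maximum coordinate of a solution of this equation does not increase. Since $v'$ is continuous, $\|v'(t)\|\le\|v'(0)\|\le1$.

The function $v'(\cdot,x)$ is a maximum of finitely many $C^1$ functions, so $v''(\cdot,x)$ can only jump upwards. Take $v''$ to be right-continuous. It follows that, for each real $\lambda$,
$$G(t,\lambda)=\max_x\big[\lambda v'(t,x)-v''(t,x)\big]$$
is nonincreasing in $t$.

We claim that if $k>0$ and $k<G(t,0)\le2k$ throughout $[t_1,t_2]$, then $t_2-t_1\le12|S|/k$. Consider the nonincreasing function
$$\Phi(t)=\int_{-k/4}^{k/4}G(t,\lambda)\,d\lambda.$$
On $[t_1,t_2]$ the integrand lies in $[3k/4,9k/4]$. Therefore $\Phi(t_1)-\Phi(t_2)\le3k^2/4$.

Fix $t\in(t_1,t_2)$ that is not a switching point and at which $\Phi$ is differentiable. Split $[-k/4,k/4]$ into intervals $J_x$, $x\in S$, some possibly empty, such that $x$ attains the maximum in $G(t,\lambda)$ for $\lambda\in J_x$. If $J_x$ is nonempty, then $-v''(t,x)\ge 3k/4-k/4=k/2$.

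Since $G$ is nonincreasing in time, the affine function
$$D_x(\lambda)=-\partial_t\big[\lambda v'(t,x)-v''(t,x)\big]=v'''(t,x)-\lambda v''(t,x)$$
is nonnegative on $J_x$. Its slope is at least $k/2$, so its integral over $J_x$ is at least $k|J_x|^2/4$. For $t'<t$ and $\lambda\in J_x$, bound $G(t',\lambda)$ from below by the term belonging to $x$. Letting $t'\uparrow t$ gives
$$-\Phi'(t)\ge\sum_x\int_{J_x}D_x(\lambda)\,d\lambda\ge\frac k4\sum_x|J_x|^2\ge\frac{k^3}{16|S|}.$$
Integrating over $[t_1,t_2]$ proves the claim.

Now suppose that $G(t,0)>k>0$. Then $[0,t]$ is covered by the intervals on which $2^jk<G(\cdot,0)\le2^{j+1}k$, $j\ge0$. The claim gives $t\le24|S|/k$, which proves the pointwise bound.

Finally, $\int_0^Tt\,v''(t,x)\,dt=Tv'(T,x)-v(T,x)\le2T$. Hence $\int_0^Tt\,|v''(t,x)|\,dt\le2T+48|S|T$. Summing over $x$ gives (5.1). □

**Remark 5.1.** The proof does not use the bound on the rates. The order $|S|/t$ is sharp: it is attained at $t=|S|^2$ by the uncontrolled cycle $x\to x+1$ with unit rates and $r(x)=\cos(2\pi x/|S|)$. The lemma may be viewed as a nonlinear relative of the Dmitriev–Dynkin bound on the eigenvalues of stochastic matrices [5].

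We now define the relaxation. Fix $h\in(0,1]$ and an integer $L\ge1$, and put
$$\sigma(s)=\frac1{1+e^{-s}},\qquad d=\frac h{32L},\qquad I=\lceil L/d\rceil.$$
For $|i|\le I$, let $s_i=id$ and $t_i=T\sigma(s_i)$. Put $t_{-I-1}=0$, $t_{I+1}=T$ and $\Delta_i=t_{i+1}-t_i$. The first and the last cell of this grid have length at most $Te^{-L}$.

The variables are a vector $p_i\in\mathbb R^S$ for each grid point, and vectors $\mu_{i,0},\dots,\mu_{i,L}\in\mathbb R^K$ for each cell. The constraints are
$$p_{-I-1}=\gamma,\qquad p_i\ge0,\qquad0\le\mu_{i,k}\le\mu_{i,0}, \tag{5.2}$$
and, for each cell, each $x'\in S$ and $0\le k\le L$,
$$p_{i+1}(x')-1_{\{k=0\}}\,p_i(x')=\sum_{(x,a)\in K}\mu_{i,k}(x,a)\,q(x'|x,a)+\frac k{\Delta_i}\sum_{a}\mu_{i,k-1}(x',a). \tag{5.3}$$
The last term is absent for $k=0$. Let $P_{h,L}$ be the set of the resulting vectors $y=\sum_i\mu_{i,0}$.

**Theorem 5.1.** For every model and every $0<\varepsilon\le T$, there are $h$ and $L$, depending only on $|S|$, $T$ and $\varepsilon$, such that $P_{h,L}$ is a linear $\varepsilon$-relaxation of size at most
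$$C\,n\,|S|\,\sqrt{T/\varepsilon}\;\log^3\big(2|S|T^2/\varepsilon\big).$$

*Proof.* Given $\pi\in\Pi$, take
$$p_i=p^\pi_{t_i},\qquad\mu_{i,k}=\int_{t_i}^{t_{i+1}}\Big(\frac{t-t_i}{\Delta_i}\Big)^k\eta^\pi_t\,dt.$$
Then (5.2) holds, and (5.3) follows from (2.1) by integration by parts. Hence $\mathcal Y\subseteq P_{h,L}$.

To prove (2.3), fix $r$ with $\|r\|\le1$ and any solution of (5.2)–(5.3). Summing (5.3) over $x'$ for $k=0$ and $k=1$ shows that each $p_i$ is a probability vector and that $\mu_{i,0}$ has total mass $\Delta_i$. We shall test (5.3) against a mollified value function. Mollification preserves the linear inequalities contained in a Bellman equation, a device familiar from Krylov [13].

*Step 1: mollification.* Put $W(s)=v(T-T\sigma(s))$ and $w(s)=v'(T-T\sigma(s))$, so that $W'=-T\sigma'w$. By (3.1) and Lemma 5.1,
$$\|W\|\le T,\qquad\|w\|\le1,\qquad0\le w-r-QW\le4T. \tag{5.4}$$

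Let $Z$ be a standard normal variable. For a bounded measurable function $g$ on $\mathbb R$, the function $\mathcal Gg(s)=\mathbb E\,g(s+hZ)$ extends to an entire function. For real $s$ and complex $\zeta$,
$$\mathcal Gg(s+\zeta)=\mathbb E\big[g(s+hZ)\,U_\zeta\big],\qquad U_\zeta=\exp\Big(\frac{Z\zeta}h-\frac{\zeta^2}{2h^2}\Big).$$
If $|\zeta|\le h/L$, then $|U_\zeta|\le e^{|Z|/L+1/2}$. In particular,
$$|U_\zeta|\le5\ \text{ on }\{|Z|\le L\},\qquad\mathbb E\big[|U_\zeta|;\,|Z|>L\big]\le Ce^{-L}. \tag{5.5}$$

With $s(t)=\log(t/(T-t))$, define
$$\varphi(t)=\mathcal GW(s(t)),\qquad\Lambda(t)=\mathcal G(w-r-QW)(s(t)),\qquad\rho(t)=\varphi'(t)+\mathcal Gw(s(t)).$$
These functions satisfy
$$r+Q\varphi+\varphi'=\rho-\Lambda. \tag{5.6}$$

Fix an interior cell, $-I\le i<I$. We have $\Delta_i\le2d\,t_i(T-t_i)/T$. Hence on the complex disc $|t-t_i|\le8\Delta_i$ the function $s(t)$ is analytic, and
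$$|s(t)-s_i|\le\frac{16\Delta_i}{t_i}+\frac{16\Delta_i}{T-t_i}\le32d=\frac hL.$$
On this disc, (5.4) and (5.5) give
$$\|\varphi(t)\|\le CT,\qquad|\Lambda(t)|\le5\Lambda(t_i)+CTe^{-L}, \tag{5.7}$$
where the second inequality holds coordinatewise and $\Lambda(t_i)\ge0$.

*Step 2: the defect $\rho$.* On the same disc, with $\zeta=s(t)-s_i$,
$$\rho(t)=\mathbb E\big[w(s_i+hZ)\,Y\,U_\zeta\big],\qquad Y=1-\frac{\sigma'(s_i+hZ)}{\sigma'(s_i+\zeta)}.$$
In the strip $|\operatorname{Im}s|\le1$ we have $|\sigma''/\sigma'|=|\tanh(s/2)|\le1$ and $|\sigma'''/\sigma'|\le2$. The first bound gives $|Y|\le Che^{2|Z|}$.

By analytic continuation, the formula $\mathcal G\sigma'(s)=\mathbb E\,\sigma'(s+hZ)$ holds throughout the strip. Taylor's formula at $s=s_i+\zeta$ then gives
$$\big|\mathbb E[YU_\zeta]\big|=\Big|1-\frac{\mathbb E\,\sigma'(s+hZ)}{\sigma'(s)}\Big|\le Ch^2.$$
Adding and subtracting $w(s_i)$, we find that on the disc
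$$\|\rho(t)\|\le E_i:=Ch^2+Ch\,\mathbb E\big[e^{3|Z|}\,\|w(s_i+hZ)-w(s_i)\|\big]. \tag{5.8}$$

For real $s$, the interior cells with $|s_i-s|\le h|Z|$ have total length at most $Che^{2|Z|}T\sigma'(s)$. Therefore
$$\sum_i\Delta_i\|w(s_i+hZ)-w(s_i)\|\le Che^{2|Z|}\int_{\mathbb R}T\sigma'(s)\,\|w'(s)\|\,ds.$$
The last integral equals $\int_0^T\frac{t(T-t)}T\|v''(t)\|\,dt$, which is at most $50|S|^2T$ by (5.1). We conclude that
$$\sum_{i=-I}^{I-1}\Delta_iE_i\le Ch^2|S|^2T. \tag{5.9}$$

*Step 3: one cell.* Let $\varphi_k$, $\Lambda_k$ and $\rho_k$ be the Taylor coefficients of $\varphi$, $\Lambda$ and $\rho$ in the variable $(t-t_i)/\Delta_i$. Cauchy's estimates, (5.7) and (5.8) yield
$$\|\varphi_k\|\le CT\,8^{-k},\qquad|\Lambda_k|\le(5\Lambda_0+CTe^{-L})\,8^{-k},\qquad\|\rho_k\|\le E_i\,8^{-k}.$$
Multiply (5.3) by $\varphi_k(x')$, sum over $x'$ and $k$, and compare coefficients in (5.6). This gives
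$$\langle\mu_{i,0},r\rangle+\Big\langle p_{i+1},\sum_{k=0}^L\varphi_k\Big\rangle-\langle p_i,\varphi_0\rangle=\sum_{k=0}^L\langle\mu_{i,k},\rho_k-\Lambda_k\rangle-\frac{L+1}{\Delta_i}\langle\mu_{i,L},\varphi_{L+1}\rangle.$$

The last term is at most $CTe^{-L}$ in absolute value. Likewise, $\sum_{k\le L}\varphi_k$ differs from $\varphi(t_{i+1})$ by at most $CTe^{-L}$. The terms containing $\rho_k$ sum to at most $2\Delta_iE_i$. Finally, by (5.2),
$$\sum_{k=0}^L\langle\mu_{i,k},\Lambda_k\rangle\ge\Big\langle\mu_{i,0},\ \Lambda_0-\tfrac17\big(5\Lambda_0+CTe^{-L}\big)\Big\rangle\ge-CT^2e^{-L}.$$
Altogether,
$$\langle\mu_{i,0},r\rangle\le\langle p_i,\varphi(t_i)\rangle-\langle p_{i+1},\varphi(t_{i+1})\rangle+2\Delta_iE_i+CT^2e^{-L}. \tag{5.10}$$

*Step 4: summation.* The two end cells contribute at most $2Te^{-L}$ to $\langle r,y\rangle$. Equation (5.3) with $k=0$ gives $\|p_{-I}-\gamma\|_1\le2Te^{-L}$. Since $v$ is 1-Lipschitz and $\sigma(s)\le e^s$, both $\|\varphi(t_I)\|$ and $\|\varphi(t_{-I})-v(T)\|$ are at most $CTe^{-L}$.

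Sum (5.10) over the interior cells, and use (5.9) and $I\le33L^2/h$. For an absolute constant $C_1\ge1$, we obtain
$$\langle r,y\rangle\le\langle\gamma,v(T)\rangle+C_1h^2|S|^2T+C_1\frac{L^2T^2}h\,e^{-L}.$$
Choose
$$h=\frac1{|S|}\sqrt{\frac\varepsilon{2C_1T}},\qquad L=\big\lceil C_2\log(2|S|T^2/\varepsilon)\big\rceil,$$
where $C_2$ is a sufficiently large absolute constant. Each error term is then at most $\varepsilon/2$, and (2.3) follows from Lemma 3.1. The number of inequalities in (5.2) is at most $CnLI\le CnL^3/h$, which is the stated bound. □

**Remark 5.2.** Let $\varepsilon=T^a$ with a fixed $a\in[-1,1)$, and let $T\to\infty$. By Theorem 5.1, models with $n=T^{o(1)}$ have linear relaxations of size $T^{(1-a)/2+o(1)}$. By Theorem 4.2(a), no smaller exponent is valid, even for models with $n$ polylogarithmic in $T$.

## 6 Conclusion

For finite homogeneous CTMDPs with jump rates at most one, we determined the cost of the time variable in the occupation measure program of [10]. In the range $\varepsilon\ge1/T$, the optimal exponent of $T/\varepsilon$ in the size of a reward-independent linear relaxation is $1/2$, up to factors polynomial in $n$ and $\log T$. The discounted problem, by comparison, needs only $n$ inequalities. For semidefinite relaxations we showed only that the exponent lies between $1/8$ and $1/2$. Its exact value remains open, as does the optimal size when $\varepsilon$ is much smaller than $1/T$.
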